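# Simulating discrete relaxed controls without slicing in semilinear parabolic control problems

Claude

*Autonomous unpublished manuscript*

Discrete relaxed controls are usually made classical by cutting every space-time block into slices. We show that no cutting is needed. We consider a scalar semilinear parabolic equation with bounded measurable coefficients and a bounded initial state. The nonlinearity is Lipschitz in the state, and the integrands are locally bounded and locally Lipschitz in the state. Let a relaxed control be constant on blocks of width at most $h$ and duration at most $\tau$. We prove that one point of its support can be selected in each block so that the state changes by $O(h^2+\tau)$ in the maximum norm, and the cost and constraint functionals change by $O(h^2+\tau)$. We then consider controls which enter additively and take finitely many values, on fine quasi-uniform meshes with equal time steps. If the coefficients are constant, or are symmetric and independent of time with $\tau\ge h^2$, the worst-case state error has exactly the order of the effect of one block. In dimension $d\ge3$ this order is $\min(h^2,\tau)$.

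**Keywords:** Optimal control, semilinear parabolic equations, relaxed controls, rounding, discrepancy, maximum norm estimates

## 1. Introduction

Numerical methods for nonconvex optimal control problems often produce relaxed controls, which must be replaced by classical ones before use (see Warga, 1972). The method of Chryssoverghi, Coletsos and Kokkinis (1999) produces Gamkrelidze controls which are constant on the blocks of a space-time mesh. It keeps the number of atoms bounded by applying Carathéodory's theorem in each block. At the end, each block is cut into one time slice per atom. The resulting controls converge to the right limit, but they no longer belong to the mesh: neighbouring simplices switch at different times, and the slices can be arbitrarily thin.

In this paper we ask what is lost if cutting is forbidden, so that a single atom must be kept in each block. The main results are the following.

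(i) The atoms can be chosen so that the state, in the maximum norm, and all the functionals change by $O(h^2+\tau)$ (Theorem 5.1). This is the formal order of the finite element scheme itself. Only boundedness and Lipschitz assumptions are made on the data. The coefficients may be nonsymmetric and merely measurable in $(x,t)$, and the constant depends neither on the shape of the cells nor on the number of atoms.

(ii) If the right-hand side of the equation has a smallest and a largest control value, an explicit relay rule gives the same state error for every relaxed control, discrete or not (Theorem 5.2).

(iii) For additive controls, quasi-uniform triangulations and equal time steps, the state error can be reduced to the order
$$\omega(h,\tau):=\int_0^\tau\min\left(1,h^ds^{-d/2}\right)ds$$
of the effect of one block. Here the coefficients must be constant, or symmetric and independent of $t$ with $\tau\ge h^2$ (Theorem 6.1).

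(iv) For such controls with finitely many values, and on fine meshes of this kind, the order $\omega$ cannot be improved for any operator (Theorem 6.2). In particular (i) is sharp when $\tau$ is comparable to $h^2$.

That discrete classical controls approximate every relaxed control was proved, without a rate, by Chryssoverghi and Bacopoulos (1993). For controls which switch in time only, sum-up rounding has error $O(\tau)$ for ordinary differential equations (Sager et al., 2012) and, under regularity assumptions, for evolution equations (Hante and Sager, 2013). For spatially distributed controls, see Manns and Kirches (2020) for convergence and Kirches et al. (2021) for rates in weak norms. One-bit quantization reaches higher orders on uniform grids, for signals which stay away from the extreme values (Daubechies and DeVore, 2003). We know of no earlier maximum norm estimate of second order in $h$ which holds for all discrete relaxed controls, even for the heat equation. With measurable coefficients the adjoint states are in general only Hölder continuous, so that this order cannot come from a Taylor expansion.

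The proof of (i) applies the Carathéodory reduction to larger and larger groups of blocks. Several ingredients are borrowed. Rounding by linear dependence goes back to Beck and Fiala (1981), and its combination with random choices in small cells to Bourgain and Lindenstrauss (1988). The reduction of rounding to a choice of signs is due to Lovász et al. (1986); see also Bansal and Nikolov (2026). We split potentials as in Greengard and Rokhlin (1987). The energy minimization in Lemma 6.2 is analogous to the construction of Fekete points, and to the analysis of halftoning by Lieberman and Allebach (2000). The two further steps are Lemma 3.2, where an energy estimate replaces smoothness, and Lemma 4.2, which avoids the logarithm of a union bound.

## 2. The continuous problem and the discrete controls

Let $\Omega\subset\mathbf R^d$ be a bounded Lipschitz domain, $Q:=\Omega\times(0,T)$, and let $U\subset\mathbf R^{d'}$ be compact. Denote by $R$ the set of relaxed controls, i.e. of measurable maps from $Q$ to the probability measures on $U$, with its weak star topology. A measure written in place of $u\in U$ stands for integration in $u$, and classical controls are identified with Dirac measures. The state $y_r$ of $r\in R$ is the weak solution of
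$$y_t+A(t)y=f(x,t,y,r)\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(\cdot,0)=y^0,\tag{1}$$
where $A(t)y:=-\operatorname{div}(a(x,t)\nabla y)$. The cost and constraint functionals are
$$J_m(r):=\int_Qg_m(x,t,y_r,r)\,dx\,dt,\qquad0\le m\le q.$$

We assume throughout that:

- the matrix $a$ is bounded, measurable and uniformly elliptic, and $y^0\in L^\infty(\Omega)$;
- $f$ and the $g_m$ are measurable in $(x,t)$ and continuous in $(y,u)$;
- $|f(x,t,0,u)|\le L$, and $f$ is Lipschitz in $y$ with constant $L$;
- for $y$ in bounded sets, the $g_m$ are bounded and Lipschitz in $y$, uniformly in $(x,t,u)$.

By the comparison principle, the states are then bounded uniformly in $r$.

Let $\{S_i\}$ be a finite measurable partition of $\Omega$, up to null sets, with largest diameter $h$. Let $\{I_j\}$, $I_j=[t_j,t_{j+1}]$, be a subdivision of $[0,T]$ with largest step $\tau$. The sets $B=S_i\times I_j$ are the *blocks*. Let $R^n$ be the set of relaxed controls with a constant value $r_B$ on each block, and $W^n$ the set of classical controls in $R^n$. The index $n$ labels the mesh. We set
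$$\delta:=\max(h,\sqrt\tau).$$
The letters $C,c$ denote positive constants which may depend on the data, but not on the mesh or on the controls.

Fix a sequence $\{\psi_\nu\}_{\nu\ge1}$ dense in the unit ball of $C(\overline Q\times U)$, and set $\psi:=(2^{-\nu}\psi_\nu)_\nu$, a function with values in $\ell^2$. The topology of $R$ is given by the metric
$$d_R(r,r'):=\Big|\int_Q\big(\psi(x,t,r)-\psi(x,t,r')\big)\,dx\,dt\Big|.$$

We now recall some facts on linear equations. Extend $a$ to $\mathbf R^{d+1}$ with the same bounds, keeping it symmetric, independent of $t$, or constant if it is so in $Q$. Let $D(P,\rho)$ be the open ball with centre $P=(x,t)$ for the distance $\max(|x-x'|_\infty,|t-t'|^{1/2})$.

The fundamental solution $G(P;P')$ of $\partial_t+A$ vanishes for $s:=t-t'\le0$. For $s>0$ it has integral $1$ in $x'$, and
$$cs^{-d/2}e^{-C|x-x'|^2/s}\le G(P;P')\le Cs^{-d/2}e^{-c|x-x'|^2/s}\tag{2}$$
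(Aronson, 1968). In particular $G(P;\cdot)\le C\rho^{-d}$ outside $D(P,\rho)$. Away from $P$, the function $G(P;\cdot)$ solves the adjoint equation $-\varphi_t+A^*\varphi=0$.

For bounded $e$ with compact support, the potential $Ge(P):=\int G(P;P')e(P')\,dP'$ is bounded and continuous. It is the solution of $p_t+Ap=e$ which vanishes at early times.

We use two interior estimates (Moser, 1964; Ladyzhenskaya et al., 1968, Chapter III). Let $1\le\kappa<\kappa'\le4$ be integers. If $\varphi$ solves the homogeneous equation or its adjoint in $D(P,\kappa'\rho)$, then
$$\sup_{D(P,\kappa\rho)}\varphi^2+\rho^{-d}\int_{D(P,\kappa\rho)}|\nabla\varphi|^2\le C\rho^{-d-2}\int_{D(P,\kappa'\rho)}\varphi^2.\tag{3}$$
If $p$ is bounded and $p_t+Ap=e$ in $\mathbf R^{d+1}$, then
$$\operatorname*{osc}_{D(P,\rho)}p\le\tfrac12\|p\|_\infty+C\rho^2\|e\|_\infty.\tag{4}$$
This is the De Giorgi–Nash Hölder estimate, applied in a ball whose radius is a large fixed multiple of $\rho$.

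**LEMMA 2.1** *For $r,w\in R$, set*
$$e^0:=f(x,t,y_r,w)-f(x,t,y_r,r)\ \text{ in }Q,\qquad e^0:=0\ \text{ elsewhere}.\tag{5}$$
*Then $\|y_w-y_r\|_{L^\infty(Q)}\le2e^{LT}\sup_Q|Ge^0|$.*

**Proof:** Set $v:=y_w-y_r$, $p:=Ge^0$ and $\eta:=\sup_Q|p|$. We have $v_t+Av=\lambda v+e^0$, with $|\lambda(x,t)|\le L$. Hence $(\partial_t+A-\lambda)(v-p)=\lambda p$, and $|v-p|\le\eta$ on the parabolic boundary of $Q$. Comparison with $\pm\eta(2e^{Lt}-1)$ gives $|v-p|\le\eta(2e^{LT}-1)$. ■

## 3. Boxes and seminorms

Set $\rho_k:=4^k\delta$. Let $k_*\ge0$ be the smallest integer such that $\overline Q$ is contained in a half-open box of spatial side $\rho_{k_*}$ and duration $\rho_{k_*}^2$. Then $4^{k_*}\le C/\delta$.

We fix such a box and give it level $k_*$. Each box of level $k\ge1$ is divided into $4^{d+2}$ boxes of level $k-1$, its children, of side $\rho_{k-1}$ and duration $\rho_{k-1}^2$. For a box $K$ of level $k$ and centre $P_K$, set $K[\kappa]:=D(P_K,\kappa\rho_k)$. Then
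$$K'[\kappa]\subset K[1+\kappa/4]\quad\text{for every box }K'\subsetneq K.\tag{6}$$

Let $H(K)$ be the space of square integrable solutions of the adjoint equation in $K[4]$, where $\|\varphi\|_K^2$ is the mean value of $\varphi^2$ on $K[4]$. By (3) it is a Hilbert space, and it contains the constants.

We consider bounded measurable functions $e=(e^0,e',e'')$ with values in $\mathbf R\times\mathbf R^{q+1}\times\ell^2$. The three components will account for the state, the functionals and the metric $d_R$. If $e$ vanishes outside $K[2]$, set
$$|e|_K^2:=\sup_{\varphi\in H(K),\ \|\varphi\|_K\le1}\Big(\int e^0\varphi\Big)^2+\Big|\int e'\Big|^2+16^{-k}\Big|\int e''\Big|^2.\tag{7}$$
By Riesz's theorem, this is a nonnegative quadratic form in $e$.

An *element* is such a function $e$, attached to a box $K_0$ of level $0$ and vanishing outside $K_0[2]$. Its *size* is $|e|_{K_0}$. We say that it *lies in* $K$ if $K_0\subset K$.

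**LEMMA 3.1** *If an element $e$ is attached to $K_0\subset K$, then $|e|_K\le C|e|_{K_0}$ and $|e|_{K_0}\le C\|e\|_{L^1}$.*

**Proof:** By (3), $|\varphi|\le C\|\varphi\|_K$ on $K[3]$ for $\varphi\in H(K)$. With $K=K_0$, this gives the second inequality. If $K\ne K_0$, then $K_0[4]\subset K[2]$ by (6). Hence $\|\varphi\|_{K_0}\le C\|\varphi\|_K$, which gives the first. ■

**LEMMA 3.2** *Let $K$ have level $k$ and let $1\le l\le k$. For each box $K'\subset K$ of level $l$, let $e_{K'}$ be a sum of elements lying in $K'$, of total size at most $\mu$, such that $\int e^0_{K'}=0$ and $\int e'_{K'}=0$. Then*
$$\sum_{K'}|e_{K'}|_K^2\le C\mu^24^{(k-l)d}.$$

Note that the sum has $4^{(k-l)(d+2)}$ terms.

**Proof:** The case $l=k$ follows from Lemma 3.1, so let $l<k$. The second terms in (7) vanish. The third terms add up to at most $16^{-k}4^{(k-l)(d+2)}\mu^2\le4^{(k-l)d}\mu^2$.

For the first terms, we begin by showing that every $\varphi\in H(K)$ satisfies
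$$\Big(\operatorname*{osc}_{K'[2]}\varphi\Big)^2\le C\rho_l^{-d}\int_{K'[4]}|\nabla\varphi|^2.\tag{8}$$
Choose a smooth $\chi(x)\ge0$ of integral $1$, compactly supported in the spatial section of $K'[4]$, with $|\nabla\chi|\le C\rho_l^{-d-1}$. Set $M(t):=\int\varphi\chi\,dx$. By the adjoint equation,
$$|M(t)-M(t')|\le C\rho_l^{-d-1}\int_{K'[4]}|\nabla\varphi|\le C\rho_l^{-d/2}\|\nabla\varphi\|_{L^2(K'[4])}.$$
Together with Poincaré's inequality in $x$, this gives, for a fixed $t'$,
$$\int_{K'[4]}(\varphi-M(t'))^2\le C\rho_l^2\int_{K'[4]}|\nabla\varphi|^2.$$
Now (8) follows by applying (3) to $\varphi-M(t')$.

Since $l\ge1$, we have $K_0[4]\subset K'[2]$ for every box $K_0\subset K'$ of level $0$. Since $\int e^0_{K'}=0$, we may subtract from $\varphi$ one of its values in $K'[2]$. Hence
$$\Big|\int e^0_{K'}\varphi\Big|\le\mu\operatorname*{osc}_{K'[2]}\varphi.$$
The sets $K'[4]$ have bounded overlap and are contained in $K[2]$. By (8) and (3),
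$$\sum_{K'}\Big(\int e^0_{K'}\varphi\Big)^2\le C\mu^2\rho_l^{-d}\int_{K[2]}|\nabla\varphi|^2\le C\mu^2\rho_l^{-d}\rho_k^{-2}\int_{K[3]}\varphi^2.$$

We sum this inequality over an orthonormal basis $\{\varphi_\nu\}$ of $H(K)$. The left side becomes the sum of the first terms in (7). On the right side, $\sum_\nu\varphi_\nu(P)^2$ is the squared norm of evaluation at $P$, which is at most $C$ on $K[3]$ by (3). We obtain the bound $C\mu^2(\rho_k/\rho_l)^d$. ■

From now on we set $\theta:=3d/4$, so that $d/2<\theta<d$ and $2\cdot4^{-\theta}\le2^{-1/2}$.

**LEMMA 3.3** *Let $e$ be the sum of a finite family of elements, and $e_K$ the sum of those lying in $K$. If $|e_K|_K\le\mu4^{\theta k}$ for every $k$ and every box $K$ of level $k$, then*
$$\sup_Q|Ge^0|\le C\mu\delta^{-d}+C\max_{K\text{ of level }0}\|Ge_K^0\|_\infty.$$

**Proof:** Fix $P\in Q$. Call $K$ *near* if $P\in K[5]$, and *far* otherwise. The box of level $k_*$ is near, and by (6) the parent of a near box is near. Each level has at most $C$ near boxes. Thus each box of level $0$ is either near, or contained in exactly one far box with a near parent, and each level has at most $C$ such far boxes.

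The near boxes of level $0$ give the second term. If $K$ is far and has level $k$, then $G(P;\cdot)$ belongs to $H(K)$ and has norm at most $C\rho_k^{-d}$. Hence
$$|Ge^0_K(P)|\le C\mu\delta^{-d}4^{-(d-\theta)k},$$
which is summable in $k$. ■

## 4. Choice of signs

Vectors indexed by a subset are extended by zero. The first lemma is due to Lovász et al. (1986).

**LEMMA 4.1** *Let $F$ be finite and $\|\cdot\|$ a seminorm on $\mathbf R^F$. Suppose that for every $F'\subset F$ there is $\sigma\in\{\pm1\}^{F'}$ with $\|\sigma\|\le M$. Then for every $\xi\in[-1,1]^F$ there is $\sigma\in\{\pm1\}^F$ with $\|\sigma-\xi\|\le2M$.*

**Proof:** By continuity we may suppose that all the $\xi_i$ belong to $-1+2^{1-j}\mathbf Z$ for some $j\ge1$. Move the coordinates which are not in $-1+2^{2-j}\mathbf Z$ by $\pm2^{1-j}$, using the signs provided for this set of coordinates. This replaces $j$ by $j-1$ at a cost of at most $2^{1-j}M$. Repeat until $j=0$. ■

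**LEMMA 4.2** *For each box $K'$ of a fixed level $l$, let $e_{K'}$ be a sum of elements lying in $K'$. There are signs $\sigma_{K'}$ such that, for every $k\ge l$ and every box $K$ of level $k$,*
$$\Big|\sum_{K'\subset K}\sigma_{K'}e_{K'}\Big|_K^2\le2(k-l+1)^2\sum_{K'\subset K}|e_{K'}|_K^2.\tag{9}$$

**Proof:** By induction on $j=k-l$, we construct for each $K$ a probability law on the vectors $\sigma=(\sigma_{K'})_{K'\subset K}$ with three properties:

(a) it is invariant under $\sigma\mapsto-\sigma$;

(b) almost surely, (9) holds for $K$ and all its subboxes of level at least $l$;

(c) $\mathbf E\,N(\sigma)\le c_j\operatorname{tr}N$ for every nonnegative quadratic form $N$, where $c_j:=2(j+1)/(j+2)<2$.

For $j=0$, take a uniform random sign. For $j\ge1$, begin with the product of the laws of the children of $K$. By independence and (a), the terms of $N(\sigma)$ which involve two different children have mean zero. Hence the product law satisfies (c) with the constant $c_{j-1}$.

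Apply this to the left side of (9). By Markov's inequality, (9) fails for $K$ with probability at most $(j+1)^{-2}$. We condition the product law on the event that (9) holds for $K$. This event is symmetric, so (a) and (b) hold. Expectations of nonnegative functions grow by at most the factor
$$\big(1-(j+1)^{-2}\big)^{-1}=c_j/c_{j-1},$$
so (c) holds.

Any vector of positive probability for the box of level $k_*$ proves the lemma. ■

**THEOREM 4.1** *Let $\{e_i\}_{i\in F}$ be a finite family of elements, with total size at most $\mu$ in each box of level $0$. There are signs $\sigma_i$ such that, for every $k$ and every box $K$ of level $k$,*
$$\Big|\sum_{e_i\text{ lies in }K}\sigma_ie_i\Big|_K\le C\mu4^{\theta k}.$$

**Proof:** For $\xi\in\mathbf R^F$, let $e_K(\xi)$ be the sum of $\xi_ie_i$ over the elements lying in $K$. Define the seminorms
$$\|\xi\|_l:=\max\big\{4^{-\theta(k-l)}|e_K(\xi)|_K:\ K\text{ has level }k\ge l\big\},\qquad0\le l\le k_*.$$
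Call $F'\subset F$ *$l$-sparse* if its elements have total size at most $(q+2)\mu$ in each box of level $l$. Let $M_l$ be the smallest number such that, for every $l$-sparse $F'$ and every $\xi\in[-1,1]^{F'}$, some $\sigma\in\{\pm1\}^{F'}$ satisfies $\|\sigma-\xi\|_l\le M_l$.

By Lemma 3.1, $M_{k_*}\le C\mu$. We shall prove that
$$M_l\le C\mu+2\cdot4^{-\theta}M_{l+1},\qquad0\le l<k_*.\tag{10}$$
Since $2\cdot4^{-\theta}\le2^{-1/2}$, this gives $M_0\le C\mu$. The theorem is then the case $F'=F$, $\xi=0$.

Let $F'$ be $l$-sparse. For each box $K'$ of level $l+1$, consider the vectors $\xi$ with entries in $[-1,1]$, indexed by the elements of $F'$ lying in $K'$, which satisfy the $q+2$ linear equations
$$\int e^0_{K'}(\xi)=0,\qquad\int e'_{K'}(\xi)=0.$$
They form a polytope containing $0$. Let $\xi^{K'}$ be a vertex. At most $q+2$ of its coordinates differ from $\pm1$, and the same is true of $-\xi^{K'}$.

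The function $e_{K'}(\xi^{K'})$ is a sum of elements of total size at most $4^{d+2}(q+2)\mu$. By Lemmas 4.2 and 3.2, the signs in $\xi:=\sum_{K'}\pm\xi^{K'}$ can be chosen so that
$$|e_K(\xi)|_K\le C\mu(k-l)4^{(k-l)d/2}\le C\mu4^{\theta(k-l)}\tag{11}$$
for all boxes $K$ of level $k\ge l+1$.

Every element has size at most $\mu$, so the set of $i\in F'$ with $|\xi_i|<1$ is $(l+1)$-sparse. Rounding these coordinates, we obtain $\sigma\in\{\pm1\}^{F'}$ with $\|\sigma-\xi\|_{l+1}\le M_{l+1}$. We combine this with (11) for the boxes of level at least $l+1$, and use Lemma 3.1 for those of level $l$. It follows that
$$\|\sigma\|_l\le C\mu+4^{-\theta}M_{l+1}.$$
Subsets of $l$-sparse sets are $l$-sparse, and so Lemma 4.1 gives (10). ■

## 5. Simulating controls on the given blocks

We attach each block $B$ to a box $K_0$ of level $0$ which it meets. Then $B\subset K_0[2]$, so bounded functions vanishing outside $B$ are elements. The blocks attached to one box have total measure at most $C\delta^{d+2}$.

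**THEOREM 5.1** *Under the assumptions of Section 2, for every $r\in R^n$ there exists $w\in W^n$, with $w_B$ in the support of $r_B$ for every block $B$, such that*
$$\|y_w-y_r\|_{L^\infty(Q)}+\max_{0\le m\le q}|J_m(w)-J_m(r)|\le C(h^2+\tau),$$
$$d_R(w,r)\le C(h+\sqrt\tau).$$

**Proof:** Define
$$\Psi(x,t,u):=\big(f(x,t,y_r,u),\ (g_m(x,t,y_r,u))_{m=0}^q,\ \psi(x,t,u)\big).$$
Its norm is bounded by a constant $\Lambda$ independent of $r$. We omit the arguments $x,t$.

Choose $\nu$ with $2^{-\nu/2}\le\delta^{d+2}$. Draw $2^\nu$ independent points with law $r_B$, and let $r^\nu_B$ be their empirical measure. Computing the variance, we find an outcome, with all points in the support of $r_B$, for which
$$\|\Psi(r^\nu_B)-\Psi(r_B)\|^2_{L^2(B)}\le2^{-\nu}\Lambda^2|B|.\tag{12}$$

We now halve these lists of points repeatedly. Suppose that each $r^j_B$ is the empirical measure of $2^j$ points, with $j\ge1$. Arrange these points in pairs $(u,u')$, and set
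$$e_B:=2^{-j}\sum_{\text{pairs}}\big(\Psi(u)-\Psi(u')\big)\ \text{ on }B,\qquad e_B:=0\ \text{ elsewhere}.$$
Averaging over the two orders of each pair, we see that the pairs can be ordered so that $\|e_B\|_{L^2}^2\le2^{1-j}\Lambda^2|B|$. Then $\|e_B\|_{L^1}\le C2^{-j/2}|B|$.

Keeping the first points of all the pairs changes $\Psi(r_B^j)$ by $e_B$, and keeping the second points changes it by $-e_B$. By Lemma 3.1, Theorem 4.1 applies to $\{e_B\}$ with $\mu=C2^{-j/2}\delta^{d+2}$. Its signs determine the half which is kept in each block, and this defines $r^{j-1}_B$.

After $\nu$ steps one point $w_B$ is left in each block. Set $e:=\Psi(w)-\Psi(r)$, and let $e_K$ be its restriction to the blocks attached to boxes in $K$. We add the errors of all the steps to the initial error, which is controlled by (12) and Lemma 3.1. This gives
$$|e_K|_K\le C2^{-\nu/2}+C\delta^{d+2}4^{\theta k}\sum_{j\ge1}2^{-j/2}\le C\delta^{d+2}4^{\theta k}.\tag{13}$$

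The component $e^0$ is the function (5). If $K$ has level $0$, then $e^0_K$ is bounded by $2\Lambda$ and vanishes outside a time interval of length $8\delta^2$. Hence $\|Ge^0_K\|_\infty\le16\Lambda\delta^2$. Lemmas 3.3 and 2.1 now give $\|y_w-y_r\|_{L^\infty(Q)}\le C\delta^2$.

Finally, take $k=k_*$ in (13). Since $4^{k_*}\le C/\delta$, we obtain
$$\Big|\int e'\Big|\le C\delta^{2+d/4},\qquad d_R(w,r)=\Big|\int e''\Big|\le C\delta^{1+d/4}.$$
The estimate of the functionals follows from the identity
$$J_m(w)-J_m(r)=\int_Q\big(g_m(x,t,y_w,w)-g_m(x,t,y_r,w)\big)+\int_Qe'_m.$$
■

**Remark.** Let $r^n\in R^n$ converge to $r$ in $R$ while $h,\tau\to0$, as is the case for a convergent subsequence of the discrete relaxed method. The controls $w^n\in W^n$ given by Theorem 5.1 then converge to $r$ as well. They can therefore replace the sliced controls in Theorem 6.1 of Chryssoverghi et al. (1999).

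When the right-hand side has extreme control values, the state can be simulated by an explicit rule.

**THEOREM 5.2** *Suppose in addition that there are $u^-,u^+\in U$ with*
$$f(x,t,y,u^-)\le f(x,t,y,u)\le f(x,t,y,u^+)\quad\text{for all }x,t,y,u.$$
*Let $r\in R$ be arbitrary, and choose points $x_i\in S_i$. With $e^0$ as in (5), define $w$ for $j=0,1,\ldots$ by*
$$w:=u^-\ \text{ on }S_i\times I_j\ \text{ if }Ge^0(x_i,t_j)>0,\qquad w:=u^+\ \text{ otherwise}.$$
*Then $\|y_w-y_r\|_{L^\infty(Q)}\le C(h^2+\tau)$.*

**Proof:** Set $p:=Ge^0$. The rule is well defined, since $p(\cdot,t_j)$ depends only on $w$ before $t_j$. By (4), the oscillation of $p$ on each block is at most $M:=\frac12\|p\|_\infty+C\delta^2$.

The function $e^0$ can be positive only on blocks with $p(x_i,t_j)\le0$, and on these blocks $p\le M$. Thus $e^0(p-M)^+\le0$. Testing the equation of $p$ with $(p-M)^+$ gives $p\le M$ everywhere. In the same way $p\ge-M$. Hence $\|p\|_\infty\le C\delta^2$, and Lemma 2.1 applies. ■

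## 6. The exact order of the error

In this section we suppose that:

- $\Omega$ is a polyhedron, and the $S_i$ are the simplices of a triangulation, each containing a ball of radius $\gamma h$;
- all the time steps are equal to $\tau$;
- $f(x,t,y,u)=f_0(x,t,y)+b(u)$, with $b$ continuous.

The constants may now depend on $\gamma$. The quantity $\omega=\omega(h,\tau)$ of the Introduction equals $\tau$ if $\tau\le h^2$. If $\tau\ge h^2$, then $\omega\ge h^2$, and $\omega$ is comparable to
$$h\sqrt\tau\quad(d=1),\qquad h^2\big(1+\log(\tau/h^2)\big)\quad(d=2),\qquad h^2\quad(d\ge3).$$

By (2), every block $B=S_i\times I_j$ satisfies
$$c_1\omega\le G1_B(P_B)\le\|G1_B\|_\infty\le C_1\omega,\tag{14}$$
where $P_B:=(x,t_{j+1})$ and $x$ is the centre of a ball of radius $\gamma h$ in $S_i$. For the lower bound, integrate (2) over $|x-x'|\le\min(\gamma h,\sqrt s)$.

The next lemma reduces the choice of signs to a problem inside one box.

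**LEMMA 6.1** *An element $e=(e^0,0,0)$ has size at most $C\delta^d\|Ge^0\|_\infty$.*

**Proof:** Let $e$ be attached to $K$, let $p:=Ge^0$, and let $\varphi\in H(K)$ with $\|\varphi\|_K\le1$. Take a smooth $\chi$, equal to $1$ on $K[5/2]$ and supported in $K[3]$, with $|\nabla\chi|^2+|\chi_t|\le C\delta^{-2}$. Testing the equation of $p$ with $\chi\varphi$ and that of $\varphi$ with $\chi p$, we get
$$\int e^0\varphi=\int\big(-\chi_tp\varphi+\varphi\,a\nabla p\cdot\nabla\chi-p\,a\nabla\chi\cdot\nabla\varphi\big).$$
The integrand vanishes outside the shell $K[3]\setminus K[5/2]$. Both functions solve their homogeneous equations within distance $\delta/2$ of this shell. By (3), the $L^2$ norms of $\nabla\varphi$ and $\nabla p$ on the shell are at most $C\delta^{d/2}$ and $C\delta^{d/2}\|p\|_\infty$, respectively. Each of the three terms is therefore at most $C\delta^d\|p\|_\infty$. ■

**LEMMA 6.2** *(One time interval) Let $a$ be symmetric and independent of $t$, and let $\tau\ge h^2$. For fixed $j$ and numbers $\beta_i\in[0,1]$, there are signs $\sigma_i$ such that*
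$$\Big\|G\sum_i\sigma_i\beta_i1_{S_i\times I_j}\Big\|_\infty\le C\omega.$$

**Proof:** We discard the indices with $\beta_i=0$. The operator
$$Z:=(A+1/\tau)^{-1}=\int_0^\infty e^{-s/\tau}e^{-sA}\,ds$$
is symmetric on $L^2(\mathbf R^d)$. By (2), and since the integrand defining $\omega$ is nonincreasing, we have $0\le Z1_{S_i}\le C\omega$.

Choose the signs to minimize $(\zeta,Z\zeta)$, where $\zeta:=\sum_i\sigma_i\beta_i1_{S_i}$, and set $v:=Z\zeta$. Reversing $\sigma_i$ cannot decrease this quantity, so
$$\sigma_i(1_{S_i},v)\le\beta_i(1_{S_i},Z1_{S_i})\le C\omega|S_i|.$$
Thus the mean value of $\sigma_iv$ on $S_i$ is at most $C\omega$.

We have $|v|\le\tau$, and hence $|Av|=|\zeta-v/\tau|\le2$. We apply (4) to the stationary function $v$. Since $h^2\le\omega$, we obtain
$$\sigma_iv\le M:=\tfrac12\|v\|_\infty+C\omega\quad\text{on }S_i.$$
Therefore $\zeta(v-M)^+\le0$, and testing $Av+v/\tau=\zeta$ with $(v-M)^+$ gives $v\le M$ in $\mathbf R^d$. Similarly $v\ge-M$. It follows that $\|v\|_\infty\le C\omega$.

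At the time $t_j+t$, with $0\le t\le\tau$, the potential in the statement equals
$$\int_0^te^{-sA}(A+1/\tau)v\,ds=v-e^{-tA}v+\frac1\tau\int_0^te^{-sA}v\,ds.$$
This is bounded by $3\|v\|_\infty$. After $t_{j+1}$ the maximum norm does not increase. ■

**LEMMA 6.3** *(One simplex) Let $a$ be constant. For a simplex $S$ and numbers $\beta_j\in[0,1]$, there are signs $\sigma_j$ such that*
$$\Big\|G\sum_j\sigma_j\beta_j1_{S\times I_j}\Big\|_\infty\le\frac{d+3}2\,\tau.$$

**Proof:** After a linear change of the space variable, $A=-\Delta$ and $S$ is still a simplex. Choose the signs successively, each opposite to the sign of the preceding partial sum of the $\sigma_j\beta_j$. The primitive $V$ of $\sum_j\sigma_j\beta_j1_{I_j}$ which vanishes for $t\le0$ then satisfies $|V|\le\tau$.

Fix $x$ and set $\phi(s):=(e^{s\Delta}1_S)(x)\in[0,1]$. By the divergence theorem, $\phi'(s)$ is the integral over $\partial S$ of the normal derivative of the heat kernel. A face whose hyperplane is at distance $\varrho$ from $x$ contributes, in absolute value, at most
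$$\frac{\varrho}{2s}(4\pi s)^{-1/2}e^{-\varrho^2/(4s)}.$$
The integral of this function over $s>0$ is $1/2$ if $\varrho>0$, and $0$ if $\varrho=0$. Hence $\int_0^\infty|\phi'|\le(d+1)/2$. The potential at $(x,t)$ is
$$\int_0^\infty\phi(s)V'(t-s)\,ds=\phi(0+)V(t)+\int_0^\infty\phi'(s)V(t-s)\,ds,$$
and the result follows. ■

**THEOREM 6.1** *Under the assumptions of this section, suppose that $a$ is constant, or that $a$ is symmetric and independent of $t$ and $\tau\ge h^2$. Then for every $r\in R^n$ there exists $w\in W^n$, with $w_B$ in the support of $r_B$ for every block $B$, such that*
$$\|y_w-y_r\|_{L^\infty(Q)}\le C\omega(h,\tau).$$

**Proof:** A constant matrix may be replaced by its symmetric part. Let $u_B^-$ and $u_B^+$ minimize and maximize $b$ on the support of $r_B$, and set $\beta_B:=(b(u_B^+)-b(u_B^-))/2$. For some $\xi_B\in[-1,1]$ we have
$$b(u_B^\pm)-b(r_B)=(\pm1-\xi_B)\beta_B.$$
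By Lemmas 2.1 and 4.1 and homogeneity, it is enough to prove the following: for arbitrary $\beta_B\in[0,1]$ there are signs $\sigma_B$ with
$$\sup_Q\Big|G\sum_B\sigma_B\beta_B1_B\Big|\le C\omega.\tag{15}$$

Divide the blocks attached to each box of level $0$ into groups. If $\tau\ge h^2$, a group consists of the blocks with the same time interval. If $\tau<h^2$, it consists of the blocks with the same simplex. In both cases each box has at most $C$ groups.

By Lemma 6.2 or Lemma 6.3, we can choose signs in each group so that the potential of its signed sum is bounded by $C\omega$. By Lemma 6.1, these sums define elements of size at most $C\delta^d\omega$. Theorem 4.1, with $\mu=C\delta^d\omega$, provides one further sign for each group. Lemma 3.3 then gives (15). ■

**THEOREM 6.2** *Under the assumptions of this section, let $a$ be any bounded, measurable, uniformly elliptic matrix. Suppose that $b(U)$ is finite and has at least two points. If $h$ and $\tau$ are sufficiently small, there exists $r\in R^n$ such that*
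$$\|y_w-y_r\|_{L^\infty(Q)}\ge c\,\omega(h,\tau)\quad\text{for every }w\in W^n.$$

**Proof:** After adding a constant to $f_0$, we may suppose that the two smallest values of $b$ are $b(u_0)=0$ and $b(u_1)=\beta>0$. Fix concentric balls $O_1\subset O_2\subset\Omega$ with centre $x_0$ and radii $\varrho$ and $3\varrho$, and let $h\le\varrho/2$. Let $B_0$ be a block of the first time interval whose simplex contains $x_0$. With the constants of (14), set $\varepsilon:=c_1/(2C_1)$. On $B_0$, let $r$ give the weight $\varepsilon$ to $u_1$ and $1-\varepsilon$ to $u_0$. Elsewhere let $r=u_0$.

For $w\in W^n$, set $v:=y_w-y_r$ and $\eta:=\|v\|_{L^\infty(Q)}$. Then
$$v_t+Av=b(w)-\varepsilon\beta1_{B_0}+\lambda v,\qquad|\lambda v|\le L\eta.$$
At spatial distance at least $\varrho/2$ from a block $B$, (2) gives $G1_B\le Ch^d\tau\le C\delta^d\omega$. We distinguish two cases.

Suppose first that $b(w)\ge\beta$ on some block $B$ of the first time interval whose simplex meets $O_1$. The comparison principle in $O_2\times(0,\tau)$ gives
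$$v\ge\beta G1_B-\varepsilon\beta G1_{B_0}-C\delta^d\omega-(1+L\tau)\eta.$$
At $P_B$, by (14), this yields $(2+L\tau)\eta\ge(\beta c_1/2-C\delta^d)\omega$.

Otherwise $b(w)=0$ in $O_1\times(0,\tau)$, and comparison in this cylinder gives
$$-v\ge\varepsilon\beta G1_{B_0}-C\delta^d\omega-(1+L\tau)\eta.$$
At $P_{B_0}$ this yields $(2+L\tau)\eta\ge(\varepsilon\beta c_1-C\delta^d)\omega$.

In both cases $\eta\ge c\omega$ for small $\delta$. ■

## 7. Final comments

Discrete relaxed controls can be made classical on their own mesh with an error $O(h^2+\tau)$, without any smoothness of the coefficients. For the semilinear heat equation with additive, finitely valued controls, Theorems 6.1 and 6.2 determine the worst-case state error for all small $h$ and $\tau$. Rounding all the blocks then costs, up to a constant, no more than changing one of them.

The estimates concern the exact state equation (1), not its finite element approximation. Theorems 5.1 and 6.1 are existence results, and we make no claim on the cost of computing $w$. Theorems 5.2 and 6.1 control the state, and hence the functionals whose integrands do not depend on $u$. General functionals are covered by Theorem 5.1 only. We have not determined the exact order when $\tau$ is much smaller than $h^2$ and the coefficients are variable, or when $\tau$ is much larger than $h^2$ and they are nonsymmetric or depend on time.
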